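# A Short Proof That Full Conflict-Free Sets of Nonembedded Independencies Have an Acyclic Perfect-Map

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dependency structure of a Markov network can be built by decomposing the set of variables along known conditional independencies. Wong and Butz showed that, for a *conflict-free full minimum cover* of *nonembedded* independencies, this process yields a unique acyclic hypergraph that is a *perfect-map* of the input. In this paper, we give a short, self-contained proof of their theorem. It applies at every stage of the construction and needs neither minimality of the cover nor positivity of the distributions. The idea is to compare two families of sets: those on which a two-tuple distribution satisfying the input can vary, and those that are connected in the hypergraph. We also repair one degenerate step of the published algorithm. The repair has no effect unless the input has a redundant key.

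**Index Terms**—Probabilistic networks, conditional independence, conflict-free dependencies, acyclic hypergraphs, perfect-map.

## 1 Introduction

A probabilistic network uses a graphical *dependency structure* to record conditional independencies [9]. When the independencies come from several experts, the structure has to be assembled from a list of statements. Ideally, it displays all the logical consequences of that list and nothing else. It is then called a *perfect-map* of the list.

Wong and Butz [12] studied this problem for *nonembedded* independencies, that is, those involving every variable. Their algorithm takes a conflict-free full minimum cover and processes its conditioning sets, called *keys*, one at a time. Their main result [12, Theorem 2] is that the hypergraph obtained after $k$ steps is a perfect-map of the independencies belonging to the first $k$ keys. The proof rests on ten propositions, which describe the dependency bases of every pair of keys and locate each key in the hypergraph. A separate exchange argument shows that the output does not depend on the admissible order chosen for the keys [12, Theorem 3].

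Here, we obtain both results from one property of full conflict-free sets: *if a key $X$ is the first to split a set $S$, then no earlier key splits $S\cup X$.* This identifies the hyperedges at each stage as the maximal sets not yet split, so uniqueness is immediate. The perfect-map property follows by rerouting a path through one attribute of the current key. The only facts we use without proof are the four elementary semigraphoid properties of conditional independence.

One point in the algorithm needs care. As printed, it deletes a hyperedge that happens to equal the current key, and the theorem can then fail. We keep such a hyperedge. We prove that the two versions coincide whenever no key is redundant.

The remainder of the paper has four sections. Section 2 fixes the terminology, and Section 3 reviews earlier work. Section 4 establishes the theorem, and Section 5 concludes. The proofs of the four propositions appear in the Appendix.

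## 2 Basic Notions

Throughout, $\mathcal N$ is a finite nonempty set of attributes (variables), and $XY$ stands for $X\cup Y$.

### 2.1 Hypergraphs

A *hypergraph* $\mathcal H$ on $\mathcal N$ is a family of subsets, called *hyperedges*, with union $\mathcal N$. It is *acyclic* if its hyperedges have an ordering $h_1,\ldots,h_n$ in which, for every $j\ge2$, the set
$$S_j=h_j\cap(h_1\cup\cdots\cup h_{j-1})$$
lies in a single earlier hyperedge. Such an ordering is a *hypertree construction ordering*.

A nonempty set $C$ is *connected in* $\mathcal H$ if any two of its attributes are joined by a path inside $C$ whose consecutive members share a hyperedge. The *components* of $\mathcal H-Z$ are the maximal connected subsets of $\mathcal N-Z$.

### 2.2 Generalized Multivalued Dependencies

Each attribute has a finite domain with at least two values, and distributions may take the value zero. For disjoint sets $U,Z,V$, we write $I(U,Z,V)$ when $U$ and $V$ are conditionally independent given $Z$. Every distribution has the *semigraphoid* properties [9]:

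- *Symmetry:* $I(U,Z,V)$ implies $I(V,Z,U)$.
- *Decomposition:* $I(U,Z,VR)$ implies $I(U,Z,R)$.
- *Weak union:* $I(U,Z,VR)$ implies $I(U,ZR,V)$.
- *Contraction:* $I(U,Z,R)$ and $I(U,ZR,V)$ imply $I(U,Z,VR)$.

For $Y\subseteq\mathcal N-X$, the *generalized multivalued dependency* (GMVD) $X\Rightarrow\Rightarrow Y$ is the statement $I(Y,X,\mathcal N-XY)$. Thus, all our GMVDs are nonembedded. This GMVD *splits* a set that meets both $Y$ and $\mathcal N-XY$. For a set $F$ of GMVDs, $F\models X\Rightarrow\Rightarrow Y$ means that every distribution satisfying $F$ satisfies $X\Rightarrow\Rightarrow Y$.

We need a single inference rule, the refinement step familiar from dependency basis algorithms [1]:
$$\text{if } Z\Rightarrow\Rightarrow W,\quad X\Rightarrow\Rightarrow Y,\quad\text{and } X\cap W=\emptyset,\quad\text{then } Z\Rightarrow\Rightarrow W\cap Y. \tag{1}$$
To check it, put $U=W\cap Y$, $V=W-Y$, and $R=\mathcal N-ZW$. The first premise gives $I(U,Z,R)$ by decomposition. Since $U\subseteq Y$ and $V\subseteq\mathcal N-XY$, the second gives $I(U,ZR,V)$ by weak union on both sides. Contraction yields $I(U,Z,VR)$.

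Fix $F$ and $Z$. The sets $Y$ with $F\models Z\Rightarrow\Rightarrow Y$ include $\emptyset$ and are closed under complement in $\mathcal N-Z$. By (1) with $X=Z$, they are also closed under intersection. They are therefore the unions of the *blocks* of a partition of $\mathcal N-Z$. This partition is the *dependency basis* $Dep_F(Z)$.

A hypergraph $\mathcal H$ *generates* $Z\Rightarrow\Rightarrow Y$ if $Y$ is a union of components of $\mathcal H-Z$. It is a *perfect-map* of $F$ if it generates exactly the GMVDs implied by $F$. Equivalently, for every $Z\subseteq\mathcal N$, the components of $\mathcal H-Z$ are the blocks of $Dep_F(Z)$.

## 3 Related Research

Conflict-free dependencies and the decomposition algorithm originate with Lien [8]. The closest predecessor of the theorem in [12] is due to Beeri, Fagin, Maier, and Yannakakis [2]: a set of multivalued dependencies (MVDs) has a conflict-free cover if and only if it is equivalent to an acyclic join dependency. The idea of describing the structure by the attributes that are not split also appears there. Beeri and Kifer [3] studied failures of the intersection condition in the definition of conflict-freedom. Further characterizations were given by Lakshmanan [7] and Van Gucht [11].

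These results offer a second route to the *existence* of an acyclic perfect-map. One passes from GMVDs to MVDs using the equivalence of their implication problems [5], [6], [13]. One then applies the theorem of [2] and the description in [4] of the MVDs implied by a join dependency. That route leaves the combinatorial difficulty inside [2], and it remains to identify the hypergraphs that the algorithm produces. Our proof uses none of these results. It involves no join dependencies, chordal graphs, or completeness theorem.

Several of our ingredients are borrowed, although we prove each of them. Testing implication on two-tuple relations is due to Sagiv, Delobel, Parker, and Fagin [10]; see Kenig and Suciu [6] for the probabilistic version. Proposition 1 is a form of this test. Yeung, Lee, and Ye [14] describe nonembedded independencies by atoms of an information diagram and, for a Markov random field, classify these atoms by connectedness. Our comparison of solid and connected sets takes the same viewpoint.

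Observation (2) below, and its use in both directions, are pointwise counterparts of [12, Propositions 1 and 2]. Proposition 2 parallels a property of Lien's MVDs with nulls. That property fails for arbitrary sets of GMVDs [12, Section 4.4], but it holds for full sets that do not split their keys. Our contribution is the short passage from these ingredients, through Proposition 3, to the whole theorem.

## 4 Constructing a Perfect-Map

We first describe dependency bases in terms of solid sets, and then derive the required property of conflict-free keys. The algorithm and the main result follow. Propositions 1–4 are proved in the Appendix.

### 4.1 Describing a Dependency Basis

Call a nonempty set $C\subseteq\mathcal N$ *$F$-solid* if every GMVD in $F$ that splits $C$ has a left side that meets $C$.

**Proposition 1.** *For any set $F$ of GMVDs and any $Z\subseteq\mathcal N$, every block of $Dep_F(Z)$ is $F$-solid, and every $F$-solid set disjoint from $Z$ lies in one block. Hence, the blocks are the maximal $F$-solid subsets of $\mathcal N-Z$.*

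The blocks thus arise from solid sets exactly as components arise from connected sets. To obtain a perfect-map, it is enough to make these two families equal.

### 4.2 Conflict-Free Dependencies

Let $G$ be a set of GMVDs, and write $Dep$ for $Dep_G$. The left sides of its members are its *keys*. We call $G$ *full* if it contains $X\Rightarrow\Rightarrow W$ for every key $X$ and every $W\in Dep(X)$.

We say that a set $Z$ *splits* $S$ if $S$ meets two different blocks of $Dep(Z)$. If $G$ is full, then a key splits $S$ exactly when some member of $G$ with that key does. A full set $G$ is *conflict-free* if, for all keys $X$ and $Y$:

- **(C1)** $X$ does not split $Y$;
- **(C2)** $Dep(X)\cap Dep(Y)\subseteq Dep(X\cap Y)$.

From now on, $G$ is full and conflict-free. This includes the conflict-free full minimum covers of [12].

List the distinct keys in a *p-ordering* $X_1,\ldots,X_p$, meaning that $X_i\subsetneq X_j$ implies $i<j$. For $0\le k\le p$, put
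$$G_k=\{X_i\Rightarrow\Rightarrow W\mid i\le k,\ W\in Dep(X_i)\}.$$
Then $G_p$ is logically equivalent to $G$. A nonempty set $C$ is $G_k$-solid exactly when each of $X_1,\ldots,X_k$ that splits $C$ also meets $C$.

For $a\notin Z$, let $Z[a]$ be the block of $Dep(Z)$ containing $a$. For keys $X$ and $Y$, we observe:
$$\text{if } Y \text{ splits } \{a,x\} \text{ for some } x\in X,\quad\text{then } a\notin X \text{ and } Y[a]\subseteq X[a]. \tag{2}$$
Indeed, $X$ meets a block of $Dep(Y)$ other than $Y[a]$, so it is disjoint from $Y[a]$ by (C1). By Proposition 1, $Y[a]$ is $G$-solid and therefore lies in one block of $Dep(X)$.

One application of (2) gives the next proposition, and two more give the one after it.

**Proposition 2.** *If a set $Z$ splits $\{a,b\}$, then some key contained in $Z$ splits $\{a,b\}$.*

**Proposition 3.** *If $X_k$ splits $S$ and no earlier key does, then no earlier key splits $S\cup X_k$.*

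Condition (C2) is used only in the proof of Proposition 3, where it cannot be dropped.

**Example 1.** On $\{A_1,A_2,A_3\}$, consider the full set with keys $X_1=\{A_1\}$ and $X_2=\{A_2\}$, each splitting the other two attributes. It satisfies (C1). The key $X_2$ is the first to split $S=\{A_1,A_3\}$, yet $X_1$ splits $S\cup X_2$. Here (C2) fails: $\{A_3\}$ is a block of both keys, whereas $\mathcal N$ is solid and so $Dep(\emptyset)=\{\mathcal N\}$.

### 4.3 The Construction Algorithm

For $h\supseteq X_k$, the *pieces* of $h$ at step $k$ are the maximal subsets of $h$ that $X_k$ does not split. If $h\ne X_k$, they are the sets
$$X_k\cup(h\cap W),\qquad W\in Dep(X_k),\quad h\cap W\ne\emptyset. \tag{3}$$
If $h=X_k$, the only piece is $h$. In either case, the pieces all contain $X_k$ and have union $h$.

**Algorithm 1**

1. Set $\mathcal H^0=\{\mathcal N\}$.
2. For $k=1,\ldots,p$, take the hyperedge $h\in\mathcal H^{k-1}$ containing $X_k$, and obtain $\mathcal H^k$ by replacing $h$ with its pieces.
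3. Return $\mathcal H^p$.

This is Algorithm 2 of [12], except that the latter uses (3) even when $h=X_k$. We return to that case in Section 4.5.

Call a set *$k$-intact* if none of $X_1,\ldots,X_k$ splits it.

**Proposition 4.** *At step $k$, exactly one hyperedge of $\mathcal H^{k-1}$ contains $X_k$, and $X_k$ splits no other hyperedge. For $0\le k\le p$, the hyperedges of $\mathcal H^k$ are exactly the maximal $k$-intact sets.*

### 4.4 The Relationship between the Hypergraph and the Input

We can now prove the main result.

**Theorem 1.** *Let $G$ be a full conflict-free set of nonembedded GMVDs, with any p-ordering of its keys. For $0\le k\le p$, the hypergraph $\mathcal H^k$ of Algorithm 1 is a perfect-map of $G_k$. In particular, $\mathcal H^p$ is a perfect-map of $G$.*

**Proof.** By Proposition 1, it suffices to show that a nonempty set $C$ is connected in $\mathcal H^k$ if and only if it is $G_k$-solid.

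Suppose $C$ is connected, and let $X_i$, $i\le k$, be disjoint from $C$. By Proposition 4, two attributes of $C$ that share a hyperedge lie in the same block of $Dep(X_i)$. Hence, all of $C$ lies in one block. Thus, $C$ is $G_k$-solid.

We prove the converse by induction on $k$. Every nonempty set is connected in $\mathcal H^0$. Let $k\ge1$, and let $C$ be $G_k$-solid. Then $C$ is $G_{k-1}$-solid, and so it is connected in $\mathcal H^{k-1}$. Suppose $a,b\in C$ share a hyperedge of $\mathcal H^{k-1}$ but none of $\mathcal H^k$. Then both lie in the replaced hyperedge $h$, and $X_k$ splits $\{a,b\}$. Since $C$ is $G_k$-solid, it contains some $x\in X_k$. Every piece of $h$ contains $x$, so $a,x,b$ is a path inside $C$ in $\mathcal H^k$. Therefore, $C$ remains connected. □

**Theorem 2.** *Under the hypotheses of Theorem 1, every $\mathcal H^k$ is acyclic, and $\mathcal H^p$ does not depend on the p-ordering.*

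**Proof.** By Proposition 4, $\mathcal H^p$ consists of the maximal sets split by no key. This description does not involve the ordering.

Clearly, $\mathcal H^0$ is acyclic. Take a hypertree construction ordering of $\mathcal H^{k-1}$, with sets $S_i$ as in Section 2.1 and $S_1=\emptyset$. Let $h=h_j$ be the replaced hyperedge. Each $S_i$, $i\ge2$, lies in two hyperedges, so $X_k$ does not split it, by Proposition 4. Hence, every $S_i$ contained in $h$ is contained in a piece.

List the pieces in place of $h$, beginning with one that contains $S_j$. This first piece meets its predecessors in $S_j$. Each later piece meets its predecessors within $S_j\cup X_k$, which lies in the first piece. Every other hyperedge keeps its set $S_i$, which for $i\ge2$ still lies in an earlier hyperedge. We thus have a hypertree construction ordering of $\mathcal H^k$. □

### 4.5 Redundant Keys

Call a key *redundant* if its GMVDs are implied by those of the other keys. If $h=X_k$ at step $k$, then $\mathcal H^k=\mathcal H^{k-1}$. By Theorem 1, $G_{k-1}$ then implies $G_k$, so $X_k$ is redundant. Consequently, *when no key is redundant, Theorems 1 and 2 hold for the algorithm exactly as printed in [12].*

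A redundant key can arise when a minimum cover is made full, and keeping $h$ can then be necessary.

**Example 2.** The full cover in [12, (15)] has keys $\{A_1\}$ and $\{A_1,A_2\}$, with
$$Dep(\{A_1\})=\{\{A_2\},\{A_3\},\{A_4\}\},\qquad Dep(\{A_1,A_2\})=\{\{A_3\},\{A_4\}\}.$$
It is conflict-free, and
$$\mathcal H^1=\{\{A_1,A_2\},\{A_1,A_3\},\{A_1,A_4\}\}.$$
At step 2, we have $h=X_2$, and (3) lists no sets. The printed algorithm therefore loses $A_2$, and its output generates $\emptyset\Rightarrow\Rightarrow\{A_1,A_3,A_4\}$. This GMVD is not implied by the input, because $\{A_1,A_2\}$ is solid. Algorithm 1 returns the perfect-map $\mathcal H^1$.

## 5 Conclusion

For a full conflict-free set of nonembedded independencies, the hyperedges produced by Algorithm 1 are the maximal unsplit sets, and the connected sets are the solid sets. The first fact gives uniqueness, and the second gives the perfect-map theorem of Wong and Butz. The detailed description of pairs of dependency bases, the separate treatment of nested and incomparable keys, and the exchange argument in [12] are no longer needed.

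Probability enters only through rule (1) and the two-tuple distribution in the proof of Proposition 1. Rule (1) also holds for MVDs [1], and the underlying two-tuple relation satisfies exactly the corresponding MVDs. The same proof therefore applies to full conflict-free sets of MVDs in relational databases.

## Appendix: Proofs of Propositions

**Proof of Proposition 1.** Let $W\in Dep_F(Z)$. Suppose a member $X\Rightarrow\Rightarrow Y$ of $F$ splits $W$ and has $X\cap W=\emptyset$. Then (1) gives $F\models Z\Rightarrow\Rightarrow W\cap Y$. This is impossible, since $W\cap Y$ is a nonempty proper subset of a block. Hence, $W$ is $F$-solid.

Now let $C$ be $F$-solid and disjoint from $Z$. Consider the distribution in which all attributes in $C$ copy one fair coin and all other attributes are constant. A GMVD holds in it if its left side meets $C$, since the left side then determines everything. It also holds if it does not split $C$, since one of the two sets asserted to be independent is then constant. Otherwise it fails, since the left side is constant and both sets reveal the coin. This distribution therefore satisfies $F$ and violates every GMVD with left side $Z$ that splits $C$. Hence, $C$ lies in one block of $Dep_F(Z)$. □

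**Proof of Proposition 2.** Put
$$C=\{c\in\mathcal N-Z\mid\text{no key contained in } Z\text{ splits }\{a,c\}\}.$$
Then $a\in C$, and $C\subseteq Y[a]$ for every key $Y\subseteq Z$.

Let $X$ be a key disjoint from $C$. If $X\subseteq Z$, then $C\subseteq X[a]$. Otherwise, choose $x\in X-Z$. As $x\notin C$, some key $Y\subseteq Z$ splits $\{a,x\}$, and (2) gives $C\subseteq Y[a]\subseteq X[a]$. In neither case does $X$ split $C$.

Thus, $C$ is $G$-solid, and $C\subseteq Z[a]$ by Proposition 1. Since $b$ lies in another block of $Dep(Z)$, it belongs to neither $Z$ nor $C$. By the definition of $C$, some key contained in $Z$ splits $\{a,b\}$. □

**Proof of Proposition 3.** Write $X=X_k$, and suppose an earlier key $Y$ splits $S\cup X$. Since $Y$ splits neither $S$ nor $X$, it splits a pair $\{a,x\}$ with $a\in S$ and $x\in X$. By (2), $a\notin X$ and $Y[a]\subseteq X[a]$.

Since $X$ splits $S$, it splits $\{a,b\}$ for some $b\in S$. Then $b\notin Y[a]$. As $Y$ does not split $S$, this forces $b\in Y$. Applying (2) with $X$ and $Y$ exchanged gives $X[a]\subseteq Y[a]$.

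Hence, $X[a]=Y[a]$, and by (C2) this set is a block of $Dep(X\cap Y)$. Since $b$ lies in neither $X[a]$ nor $X$, the set $X\cap Y$ splits $\{a,b\}$. By Proposition 2, so does some key contained in $X\cap Y$. That key equals or precedes $Y$, so it is an earlier key that splits $S$, a contradiction. □

**Proof of Proposition 4.** The only maximal $0$-intact set is $\mathcal N$. Assume that $\mathcal H^{k-1}$ consists of the maximal $(k-1)$-intact sets. By (C1), $X_k$ lies in one of them, say $h$.

Let $g$ be any other hyperedge. By maximality, some $X_i$ with $i<k$ splits $g\cup h$. It splits neither $g$ nor $h$, so $g-X_i$ and $h-X_i$ lie in different blocks of $Dep(X_i)$. Thus, $g\cap h\subseteq X_i$. The p-ordering gives $X_k\not\subseteq X_i$, and so $X_k\not\subseteq g$. Moreover, $X_k$ does not split $g$. Otherwise, $g\cup X_k$ would be $(k-1)$-intact by Proposition 3, contradicting the maximality of $g$.

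It follows that every member of $\mathcal H^k$ is $k$-intact. Conversely, a $k$-intact set lies in a hyperedge of $\mathcal H^{k-1}$, and if that hyperedge is $h$, it lies in a piece. Finally, no member of $\mathcal H^k$ contains another. This is clear for two pieces or for two retained hyperedges. A piece and a retained hyperedge $g$ are incomparable because $X_k\not\subseteq g$ and $g\not\subseteq h$. The members of $\mathcal H^k$ are therefore exactly the maximal $k$-intact sets. □
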